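# The Exact Step Size Range of a Halpern Method for Combined Variational Inequalities and Equilibrium Problems with Slowly Varying Resolvent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Saechou and Kangtunyakarn approximate a common solution of two inverse strongly monotone variational inequalities and finitely many equilibrium problems. Their method averages an anchor, a projected step of size $\lambda$ with weight $\beta_n$, and resolvents with parameter $r_n$. We determine how far their bound on $\lambda$ can be raised. Let $\eta$ be the weighted harmonic mean of the two monotonicity constants, and assume the usual anchor conditions, $\beta_n\to\beta\in(0,1)$, $\inf r_n>0$ and $r_{n+1}/r_n\to1$. The method then converges strongly for all solvable problems in Hilbert spaces if and only if $\lambda/\eta<\min\{1+1/\beta,\ 4/(1-\beta)\}$. The largest value of this bound is $3+\sqrt5$. The condition on $r_{n+1}/r_n$ can be dropped for $\beta\le1/15$, but not for $1/5<\beta\le\sqrt5-2$. For two $\kappa$-strictly pseudo-contractive self-mappings, the second term of the minimum can be divided by $1-\kappa^2$, and the resulting bound cannot be increased.

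**MSC:** 47J20; 47J25; 47H09; 65K15

**Keywords:** variational inequality; equilibrium problem; Halpern iteration; sharp step size; strict pseudo-contraction

## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. For $\eta>0$, a mapping $A:C\to H$ is *$\eta$-inverse strongly monotone* when
$$\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$
For $\kappa\in[0,1)$, a mapping $T$ is *$\kappa$-strictly pseudo-contractive* when $I-T$ is $\frac{1-\kappa}2$-inverse strongly monotone. The solution sets of the *variational inequality* for $A$ and the *equilibrium problem* for $F:C\times C\to\mathbb R$ are
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\qquad EP(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\}.$$

Let $A,B:C\to H$ be $\eta_A$- and $\eta_B$-inverse strongly monotone, and let $a\in(0,1)$. Following Kangtunyakarn [2], we combine them into one mapping, and we put
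$$D=aA+(1-a)B,\qquad \frac1\eta=\frac a{\eta_A}+\frac{1-a}{\eta_B}.$$
Let $F_1,\dots,F_N$ be bifunctions satisfying (A1)–(A4) of Section 2, with resolvents $T^i_r$. We always assume that
$$\mathbb F=VI(C,A)\cap VI(C,B)\cap\bigcap_{i=1}^NEP(F_i)\ne\emptyset.$$
Saechou and Kangtunyakarn [1] studied the iteration
$$x_{n+1}=\alpha_nu+\beta_nP_C(I-\lambda D)x_n+\gamma_n\sum_{i=1}^Na_iT^i_{r_n}x_n. \tag{1.1}$$
Here $u,x_1\in C$, the numbers $\lambda,r_n,a_i$ are positive, $\sum_ia_i=1$, and $\alpha_n,\beta_n,\gamma_n\ge0$ have sum $1$. Their main result reads as follows.

**Theorem 1.1.** [1] *Suppose that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, that $\beta_n,\gamma_n$ stay in a compact subset of $(0,1)$, that the three weight sequences have bounded variation, and that $r_n$ stays in a compact subset of $(0,\infty)$. If $\lambda<2\min\{\eta_A,\eta_B\}$, then $x_n\to P_{\mathbb F}u$ strongly.*

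These hypotheses force $\beta_n$ to have a limit $\beta\in(0,1)$, and known results already allow a larger step. The calculus of averaged mappings [3] and its conical extension by Bartz, Dao and Phan [4] (see also Giselsson [5]) show that $P_C(I-\lambda D)$ is conically $\frac{2\eta}{4\eta-\lambda}$-averaged for $\lambda<4\eta$. By [4, Proposition 2.4], its combination with the resolvents, with weights $\beta$ and $1-\beta$, is averaged when
$$\lambda/\eta<4/(1+\beta). \tag{1.2}$$
This is the widest range that we know how to obtain from earlier work.

We prove that, when $r_{n+1}/r_n\to1$, the exact range is
$$\frac\lambda\eta<\Lambda(\beta):=\min\Big\{1+\frac1\beta,\ \frac4{1-\beta}\Big\}. \tag{1.3}$$
This is strictly wider than (1.2) for every $\beta$. For $\beta<1/3$ it includes steps beyond $4\eta$, where the conical calculus no longer applies. The first term in (1.3) comes from a linear oscillation. The second comes from the projection, which can balance the resolvents at a point that is not a solution. The terms meet at $\beta=\sqrt5-2$, so no choice of $\beta$ admits $\lambda\ge(3+\sqrt5)\eta$.

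The proof builds a Lyapunov function from inequalities between consecutive iterates, in the manner of the Zames–Falb multipliers [6] used for algorithms by Lessard, Recht and Packard [7]. Related Lyapunov functions exploit subdifferential structure in [8] and, to obtain a sharp range for Douglas–Rachford splitting, in [9]. We also adapt the homotopy idea of Megretski and Rantzer [10], a subsequence argument as in [11], and the construction of cycles by interpolation [12].

Section 3 proves convergence. Section 4 treats strict pseudo-contractions and convex minimization, and Section 5 contains the counterexamples.

## 2. Preliminaries

Recall that $y=P_Cx$ exactly when $y\in C$ and $\langle x-y,y'-y\rangle\le0$ for all $y'\in C$. We also use three standard results, which can be found in [14].

- *Demiclosedness.* If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.
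- *Kirszbraun's theorem.* A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. Applied to $I-2\eta A$, this extends $\eta$-inverse strongly monotone mappings.
- *The Baillon–Haddad theorem.* An $L$-Lipschitz gradient of a convex function on $H$ is $1/L$-inverse strongly monotone.

The conditions on a bifunction are, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;
(A2) $F(x,y)+F(y,x)\le0$;
(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [13] *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is exactly one $z=T_rx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Both $T_r$ and $I-T_r$ are $1$-inverse strongly monotone, and the fixed point set of $T_r$ is $EP(F)$.*

The definition gives $T_rx=T_{r'}\big(\frac{r'}rx+(1-\frac{r'}r)T_rx\big)$, and hence
$$\|T_{r'}x-T_rx\|\le|1-r'/r|\,\|x-T_rx\|. \tag{2.1}$$

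**Lemma 2.2.** [2] *If $VI(C,A)\cap VI(C,B)$ is nonempty, then it equals $VI(C,D)$.*

The mapping $D$ is $\eta$-inverse strongly monotone, since the Cauchy–Schwarz inequality gives
$$\eta\|Dx-Dy\|^2\le a\eta_A\|Ax-Ay\|^2+(1-a)\eta_B\|Bx-By\|^2.$$
The set $\mathbb F$ is closed and convex, being the common fixed point set of the nonexpansive mappings $P_C(I-\eta D)$ and $T^i_1$.

The next lemma is the algebraic core of the paper. Fix $\beta\in(0,1)$ and write
$$\gamma=1-\beta,\qquad \Lambda_\kappa(\beta)=\min\Big\{1+\frac1\beta,\ \frac4{\gamma(1-\kappa^2)}\Big\},\qquad\kappa\in[0,1).$$
Thus $\Lambda_0=\Lambda$. For $\xi=(w,d,e)\in H^3$ put
$$p=-w-d,\qquad v=\beta d-\gamma e,\qquad R(\xi)=\frac1L\|w\|^2+\frac\gamma\beta\|e\|^2-\frac1{2\beta}\|v\|^2.$$
For a second triple $\xi'$ write $\Delta w=w'-w$, and similarly for the other vectors. Define
$$\begin{aligned}E(\xi,\xi')={}&R(\xi)-\langle p,d\rangle-\mu\langle p,w+\omega d\rangle+c\langle p,v+\Delta d\rangle\\&+s_1\Big(\frac1L\|\Delta w\|^2-\langle\Delta w,v\rangle\Big)+s_2\frac\gamma\beta\Big(\|\Delta e\|^2-\langle\Delta e,v\rangle\Big).\end{aligned}$$

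**Lemma 2.3.** *Let $0<L_0<\Lambda_\kappa(\beta)$. There are constants $L\ge L_0$, $\omega\ge(1-\kappa)L/2$, $c,\mu,s_1,s_2\ge0$, $\varepsilon>0$ and a continuous quadratic form $G$ on $H^3$ such that*
$$E(\xi,\xi')\ge G(\xi')-G(\xi)+2\varepsilon(\|\xi\|^2+\|\xi'\|^2),\qquad\forall\xi,\xi'\in H^3. \tag{2.2}$$
*If $\kappa=0$, one can take $\mu=0$. If in addition $\beta\le1/15$ or $L_0<4/(1+\beta)$, one can take $\mu=s_2=0$.*

*Proof.* Write $\simeq$ for equality up to a term $G(\xi')-G(\xi)$, where $G$ is a continuous quadratic form. If $g,g_1$ are linear combinations of $w,d,e$ and $t\in\mathbb R$, then
$$\langle g,\Delta g_1\rangle+\langle\Delta g,g_1\rangle\simeq-\langle\Delta g,\Delta g_1\rangle,\qquad\|g+t\Delta g\|^2\simeq\|g\|^2+t(t-1)\|\Delta g\|^2. \tag{2.3}$$
Since $\|\xi\|^2\simeq\|\xi'\|^2$, it suffices to bound $E$ below, up to $\simeq$, by a positive multiple of $\|\xi\|^2$.

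*Choice of constants.* Replace $\kappa$ by the smallest nonnegative number giving the same value $\Lambda_*=\Lambda_\kappa(\beta)$. This only strengthens the assertion. Now either $\Lambda_*=4/(\gamma(1-\kappa^2))$, or $\kappa=0$ and $\Lambda_*=1+1/\beta$. For $2<L\le\Lambda_*$ put
$$\omega=\frac{(1-\kappa)L}2,\qquad m_1=\omega-1,\qquad m_2=L-\omega-1,\qquad K=\beta L+\gamma\in(1,2],$$
$$\delta_1=\frac1L\Big(\frac K\gamma-m_1m_2\Big)=\frac1\gamma-\frac{(1-\kappa^2)L}4,\qquad\delta_2=\frac2K-1,\qquad\delta_3=\frac12+\frac{\gamma\delta_2}{2K}-\frac{\delta_2}{m_1(L-2)}.$$
Note that $m_1+m_2=L-2$ and $m_2\ge(L-2)/2>0$.

We claim that $m_1>0$ and $\delta_3>0$ at $L=\Lambda_*$. In the first case $m_1m_2=K/\gamma$. Thus $m_1>0$ and $m_1(L-2)>K/\gamma$, so $\delta_3\ge\frac12-\frac{\gamma\delta_2}{2K}>0$. In the second case $m_1=L/2-1>0$, $\delta_2=0$ and $\delta_3=\frac12$.

By continuity we can fix $L\in(\max\{2,L_0\},\Lambda_*)$ with $m_1,\delta_1,\delta_2,\delta_3>0$. Set
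$$\ell=\frac LK,\qquad c=\frac{2m_2}K,\qquad\mu=\frac{m_2-m_1}{Lm_1},\qquad\nu=\frac{m_2}{Lm_1}=\frac c{2\ell m_1}.$$
If $\kappa=0$, then $\mu=0$.

*Terms without increments.* Write $E=E_0+E_1$, where $E_0=E(\xi,\xi)$. Put $f=d-\ell v$ and $q=m_1f-p$. Then
$$w=-p-f-\ell v,\qquad e=\frac\beta\gamma f-\frac1Kv,\qquad w+\omega d=q+m_1\ell v,$$
and substitution gives
$$R(\xi)=\frac1L\|p+f\|^2+\frac\beta\gamma\|f\|^2+\frac2K\langle p,v\rangle+\frac{\delta_2}{2\beta}\|v\|^2. \tag{2.4}$$
The coefficient of $\langle p,v\rangle$ in $E_0$ is $2/K-\ell-\mu m_1\ell+c=0$. Collecting the remaining terms, we get
$$E_0=\nu\|q\|^2+\delta_1\|f\|^2+\frac{\delta_2}{2\beta}\|v\|^2. \tag{2.5}$$

*The general case.* Take $s_1=s_2=s:=c\ell$. Using $w+\frac\gamma\beta e=-p-\frac1\beta v$ and (2.3), and then (2.4) for $\Delta\xi$, we obtain
$$\begin{aligned}E_1&\simeq c\langle p,\Delta f\rangle+s\big(R(\Delta\xi)-\langle\Delta p,\Delta v\rangle\big)\\&=\frac{s\delta_2}{2\beta}\|\Delta v+\beta\Delta p\|^2+c\Big[\Big\langle p+\frac2K\Delta p,\Delta f\Big\rangle+\frac1\gamma\|\Delta f\|^2+\Big(\frac12+\frac{\gamma\delta_2}{2K}\Big)\|\Delta p\|^2\Big].\end{aligned}$$
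Let $\tilde q=q+\frac2K\Delta q$. By (2.3),
$$\Big\langle p+\frac2K\Delta p,\Delta f\Big\rangle\simeq m_1\Big(\frac2K-\frac12\Big)\|\Delta f\|^2-\langle\tilde q,\Delta f\rangle,\qquad\nu\|q\|^2\simeq\nu\|\tilde q\|^2-\frac{c\delta_2}{Lm_1}\|\Delta q\|^2.$$
Completing the square in $\tilde q$ yields
$$E\simeq\nu\|\tilde q-\ell m_1\Delta f\|^2+\delta_1\|f\|^2+\frac{\delta_2}{2\beta}\big(\|v\|^2+s\|\Delta v+\beta\Delta p\|^2\big)+cY,$$
where
$$Y=\Big(\frac1\gamma-\frac{m_1(L-2)}{2K}+\frac{m_1\delta_2}2\Big)\|\Delta f\|^2+\Big(\frac12+\frac{\gamma\delta_2}{2K}\Big)\|\Delta p\|^2-\frac{\delta_2}{Lm_1}\|\Delta q\|^2.$$
The Cauchy–Schwarz inequality gives $\frac1L\|\Delta q\|^2\le\frac{m_1^2}2\|\Delta f\|^2+\frac1{L-2}\|\Delta p\|^2$. Together with $(L-2)/2\le m_2$, this shows that
$$Y\ge\ell\delta_1\|\Delta f\|^2+\delta_3\|\Delta p\|^2.$$
Each of $w,d,e$ is a linear combination of $f$, $v$, $\Delta f$, $\Delta p$ and $\tilde q-\ell m_1\Delta f$. This proves (2.2).

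*The case $\kappa=0$, $\beta\le1/15$.* Take instead $s_1=c(1+c)$ and $s_2=0$. Here $c=(L-2)/K$, $\nu=1/L$ and $q=w+\frac L2(d-cv)$. Put
$$q^*=q+(1+c)\Delta w+\frac L2\Delta d=w'+\frac L2d'+c\Delta w-\frac{Lc}2v.$$
Expanding the last expression gives
$$\frac{\|q^*\|^2-\|q\|^2}L\simeq s_1\Big(\frac1L\|\Delta w\|^2-\langle\Delta w,v\rangle\Big)+c\langle d',\Delta w\rangle-\frac{Lc}2\langle\Delta d,v\rangle.$$
Also $\langle d',\Delta w\rangle\simeq\langle p,\Delta d\rangle-\frac12\|\Delta d\|^2$. Hence, by (2.5),
$$E\simeq\frac1L\|q^*\|^2+\frac c2\Big\|\Delta d+\frac L2v\Big\|^2+\delta_1\|f\|^2+\frac{4(2-K)-\beta L^2(L-2)}{8\beta K}\|v\|^2.$$
Since $L<30/7$, we have $K<5/4$ and $\beta L^2(L-2)<3$, so the last coefficient is positive. The right side therefore dominates a positive multiple of $\|v\|^2+\|d\|^2+\|w+(1+c)\Delta w\|^2$. The second rule in (2.3) finishes this case.

*The case $\kappa=0$, $L_0<4/(1+\beta)$.* Take $L=L_0$, $\omega=L/2$ and $c=\mu=s_1=s_2=0$. With $X=(1-\frac L4)\|d\|^2+\frac\gamma\beta\|e\|^2$ we have
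$$E=\frac1L\Big\|w+\frac L2d\Big\|^2+X-\frac{\|v\|^2}{2\beta},\qquad\frac{\|v\|^2}{2\beta}\le\frac12\Big(\frac{4\beta}{4-L}+\gamma\Big)X.$$
The factor multiplying $X$ in this inequality is less than $1$, so $E$ is positive definite in $\xi$. ∎

## 3. Main Results

The general problem corresponds to $\kappa=0$ in the following theorem. Positive values of $\kappa$ are used in Section 4.

**Theorem 3.1.** *Let $A,B,F_i$ be as in Section 1, with $\mathbb F\ne\emptyset$, and let $\{x_n\}$ be given by (1.1). Let $\kappa\in[0,1)$. If $\kappa>0$, assume also that*
$$x-\frac{2\eta}{1-\kappa}Dx\in C,\qquad\forall x\in C. \tag{3.1}$$
*Suppose that:*

(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
(ii) *$\beta_n\to\beta\in(0,1)$;*
(iii) *$\inf r_n>0$;*
(iv) *$0<\lambda<\eta\Lambda_\kappa(\beta)$;*
(v) *$r_{n+1}/r_n\to1$.*

*Then $x_n\to P_{\mathbb F}u$ strongly. Condition (v) can be omitted if $\kappa=0$ and either $\beta\le1/15$ or (1.2) holds.*

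*Proof.* After a translation we may assume that $P_{\mathbb F}u=0$. Put $J_r=\sum_ia_iT^i_r$. Then $0\in VI(C,D)$, $J_r0=0$, and $I-J_r$ is $1$-inverse strongly monotone. Apply Lemma 2.3 with $L_0=\lambda/\eta$, taking $\mu=0$ if $\kappa=0$, and $s_2=0$ if (v) is omitted. The mapping $\lambda D$ is $1/L$-inverse strongly monotone. The argument has five steps.

**Step 1. A one-step estimate.** For $x\in C$ and $r>0$ define
$$y=P_C(x-\lambda Dx),\qquad w=\lambda(Dx-D0),\qquad d=y-x,\qquad e=x-J_rx,$$
and let $\xi,p,v$ be as in Section 2. The function $h=\lambda\langle D0,\cdot\rangle$ is nonnegative on $C$. The projection inequality reads
$$\langle p,y'-y\rangle\le h(y')-h(y),\qquad\forall y'\in C. \tag{3.2}$$
Comparison with the point $0$ gives
$$0\le h(y)\le\langle p,y\rangle,\qquad\frac1L\|w\|^2\le\langle w,x\rangle,\qquad\|e\|^2\le\sum_ia_i\|x-T^i_rx\|^2\le\langle e,x\rangle. \tag{3.3}$$

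We also have $\mu\langle p,w+\omega d\rangle\ge0$. This is trivial for $\kappa=0$. For $\kappa>0$, condition (3.1) at the point $0\in VI(C,D)$ forces $D0=0$, so $h=0$. Since $\lambda/\omega\le2\eta/(1-\kappa)$, the point $y'=x-w/\omega$ lies in $C$, and (3.2) gives the claim.

Define
$$Q=\Big(\langle w,x\rangle-\frac1L\|w\|^2\Big)+\frac\gamma\beta\big(\langle e,x\rangle-\|e\|^2\big)+\langle p,y\rangle,$$
$$W_r(x)=Q+\varepsilon\|\xi\|^2,\qquad V_r(x)=\frac1{2\beta}\|x\|^2+G(\xi)-c\,h(y).$$
The three terms of $Q$ are nonnegative. Moreover $\langle d,x\rangle=\langle p,d\rangle-\langle p,y\rangle-\langle w,x\rangle$, and $\|w\|\le L\|x\|$, $\|e\|\le\|x\|$, $\|y\|\le\|x-w\|$. Thus, for a constant $M$ depending only on $\beta$ and the data of Lemma 2.3,
$$\Big|V_r(x)-\frac{\|x\|^2}{2\beta}\Big|+|\langle d,x\rangle|+\langle e,x\rangle\le MW_r(x),\qquad|V_r(x)|\le M\|x\|^2. \tag{3.4}$$

Take another pair $x'\in C$, $r'>0$, with associated $y',\xi'$. Put $\rho=x'-x-v$ and $\pi=J_{r'}x-J_rx$. Direct expansion gives
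$$R(\xi)-\langle p,d\rangle=\frac{\|x\|^2-\|x+v\|^2}{2\beta}-Q=\frac{\|x\|^2-\|x'\|^2+2\langle x+v,\rho\rangle+\|\rho\|^2}{2\beta}-Q.$$
From (3.2) and the inverse strong monotonicity of $\lambda D$ and $I-J_{r'}$ we obtain
$$\begin{aligned}\langle p,v+\Delta d\rangle&\le h(y')-h(y)-\langle p,\rho\rangle,\\\tfrac1L\|\Delta w\|^2-\langle\Delta w,v\rangle&\le\langle\Delta w,\rho\rangle,\\\|\Delta e\|^2-\langle\Delta e,v\rangle&\le\langle\Delta e,\rho-2\pi\rangle+\langle\pi,v+\rho\rangle.\end{aligned}$$
Insert these relations into (2.2). By Young's inequality, the products of $\rho$ or $\pi$ with components of $\xi,\xi'$ are absorbed using $\varepsilon(\|\xi\|^2+\|\xi'\|^2)$. After enlarging $M$, we get
$$V_{r'}(x')\le V_r(x)-W_r(x)+\frac1\beta\langle x,\rho\rangle+M\big(\|\rho\|^2+s_2\|\pi\|^2\big). \tag{3.5}$$

**Step 2. A lower bound for $V_r$.** Although $G$ may be indefinite, we show that
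$$\|x\|^2\le2\beta(1+M)V_r(x),\qquad\forall x\in C,\ r>0. \tag{3.6}$$
Fix $r$. For $t\in[0,1]$ let
$$D_tx=(1-t)D0+tDx,\qquad U_t=\beta P_C(I-\lambda D_t)+\gamma J_r.$$
The mapping $D_t$ is $\eta$-inverse strongly monotone, $0\in VI(C,D_t)$, and $D_t$ satisfies (3.1) if $\kappa>0$. So Step 1 applies to $D_t$ with the same constants. Denote the resulting functions by $V^t,W^t$. By (3.5),
$$V^t(U_tx)\le V^t(x)-W^t(x).$$
There are two alternatives.

(a) $V^t\ge0$ on $C$. Then $W^t\le V^t$, and (3.4) gives (3.6) for $V^t$. Hence $\|U_t^kx\|\le M_1\|x\|$ for all $k$ and $x$, where $M_1^2=2\beta(1+M)M$.

(b) $V^t(x)<0$ for some $x$. Since $W^t\ge-V^t/M$ by (3.4), induction gives
$$M\|U_t^kx\|^2\ge-V^t(U_t^kx)\ge(1+1/M)^k|V^t(x)|,\qquad\forall k.$$

Fix $k$ with $(M_1+1)^2<(1+1/M)^k$. Each $U_t$ fixes $0$ and is $(1+L)$-Lipschitz, and $\|U_tx-U_{t'}x\|\le L|t-t'|\|x\|$. Therefore
$$\|U_t^kx-U_{t'}^kx\|\le k(1+L)^k|t-t'|\,\|x\|.$$
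If (a) holds at $t$ and $|t-t'|\le k^{-1}(1+L)^{-k}$, then $\|U_{t'}^{jk}x\|\le(M_1+1)^j\|x\|$ for all $j$ and $x$. This excludes (b) at $t'$. Alternative (b) is also excluded at $t=0$, because $U_0$ is nonexpansive. After finitely many steps we reach (a) at $t=1$, which proves (3.6).

**Step 3. Boundedness.** Use the subscript $n$ for quantities evaluated at $(x_n,r_n)$, and apply (3.5) to consecutive iterates. Then
$$\rho_n=\alpha_n(u-x_n)+(\beta_n-\beta)d_n-(\gamma_n-\gamma)e_n.$$
By (2.1), (3.3) and (3.4),
$$\begin{aligned}\langle x_n,\rho_n\rangle&\le\alpha_n\big(\langle u,x_n\rangle-\|x_n\|^2\big)+o(1)W_n,\\\|\rho_n\|^2&\le4\alpha_n^2\big(\|u\|^2+\|x_n\|^2\big)+o(1)W_n,\\s_2\|\pi_n\|^2&\le s_2|1-r_{n+1}/r_n|^2MW_n=o(1)W_n.\end{aligned}$$
Since $\|x_n\|^2/(2\beta)\ge V_n-MW_n$, for all large $n$ we have
$$V_{n+1}\le(1-\alpha_n)V_n-\tfrac12W_n+\alpha_nb_n,\qquad b_n=\frac{\langle u,x_n\rangle}\beta-\frac{\|x_n\|^2}{4\beta}+4M\alpha_n\|u\|^2. \tag{3.7}$$
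Here $b_n\le(1/\beta+4M)\|u\|^2$. Thus $\{V_n\}$ is bounded, and so is $\{x_n\}$ by (3.6).

**Step 4. If $W_n\to0$ along a subsequence, then $\limsup b_n\le0$ along it.** Let $\bar x\in C$ be a weak cluster point of this subsequence, and pass to a further subsequence converging weakly to $\bar x$. Since $w_n\to0$, the sequence $Dx_n$ converges strongly. Hence
$$\eta\|Dx_n-D\bar x\|^2\le\langle Dx_n-D\bar x,x_n-\bar x\rangle\to0.$$
As $d_n\to0$, we can pass to the limit in $\langle\lambda Dx_n+d_n,y'-y_n\rangle\ge0$ for each $y'\in C$. This gives $\bar x\in VI(C,D)$.

Let $r_*=\inf r_n$. By (2.1), (3.3) and (3.4),
$$\|x_n-T^i_{r_*}x_n\|\le2\|x_n-T^i_{r_n}x_n\|\to0.$$
Demiclosedness gives $\bar x\in EP(F_i)$ for every $i$. By Lemma 2.2, $\bar x\in\mathbb F$, so $\langle u,\bar x\rangle\le0$. The claim follows.

**Step 5. Strong convergence.** Let $\sigma>0$. We claim that $\alpha_nb_n-\frac12W_n\le\sigma\alpha_n$ for all large $n$. Otherwise $0\le\frac12W_n<\alpha_n(b_n-\sigma)$ along a subsequence. There $b_n>\sigma$ and $W_n\to0$, contrary to Step 4.

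By (3.7), eventually $V_{n+1}-\sigma\le(1-\alpha_n)(V_n-\sigma)$. Condition (i) gives $\limsup V_n\le\sigma$. Since $\sigma$ is arbitrary, (3.6) yields $x_n\to0$. ∎

**Corollary 3.2.** *Fix $a,\beta\in(0,1)$ and $\eta_A,\eta_B,\lambda>0$. The following are equivalent.*

(1) *In every Hilbert space, for all data as in Section 1 with these constants and all parameters satisfying (i)–(iii) and (v), the sequence (1.1) converges strongly to $P_{\mathbb F}u$.*
(2) *$\lambda<\eta\Lambda(\beta)$.*

*For $\beta\le1/15$ the equivalence also holds with (v) deleted. If (2) fails, even weak convergence can fail with $N=1$, $r_n\equiv1$ and all hypotheses of Theorem 1.1 other than its bound on $\lambda$.*

*Proof.* Use Theorem 3.1 with $\kappa=0$, together with Examples 5.1 and 5.2. ∎

## 4. Application

### 4.1. Common fixed points of strict pseudo-contractions

In [1], a strict pseudo-contraction $T$ enters the step size bound only through the monotonicity constant of $I-T$. The inclusion $T(C)\subset C$ allows a further gain.

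**Theorem 4.1.** *Let $T,S:C\to C$ be $\kappa$-strictly pseudo-contractive, and suppose that the set $\mathbb F$ of their common fixed points in $\bigcap_iEP(F_i)$ is nonempty. Take $A=I-T$ and $B=I-S$ in (1.1). If (i)–(iii) and (v) hold and*
$$0<\lambda<\min\Big\{\frac{(1-\kappa)(1+\beta)}{2\beta},\ \frac2{(1+\kappa)(1-\beta)}\Big\},$$
*then $x_n\to P_{\mathbb F}u$ strongly. For every $\lambda$ larger than this minimum, the conclusion fails for some problem in $\mathbb R$ or $\mathbb R^2$.*

*Proof.* Testing the variational inequality at $Tx$ shows that $VI(C,I-T)$ is the fixed point set of $T$, and likewise for $S$. Here $\eta=(1-\kappa)/2$, and (3.1) holds because $x-Dx=aTx+(1-a)Sx\in C$. The displayed minimum equals $\eta\Lambda_\kappa(\beta)$, so Theorem 3.1 applies. Sharpness follows from Example 5.1, with $T=S=I-D$, and from Example 5.3. ∎

### 4.2. Common minimizers of convex functions

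**Theorem 4.2.** *Let $f,g:H\to\mathbb R$ be convex with $L_f$- and $L_g$-Lipschitz gradients, where $L_f,L_g>0$. Suppose that the set $\mathbb F$ of points of $\bigcap_iEP(F_i)$ minimizing both functions over $C$ is nonempty. Take $A=\nabla f$ and $B=\nabla g$ in (1.1). If (i)–(iii) and (v) hold and*
$$0<\lambda<\frac{\Lambda(\beta)}{aL_f+(1-a)L_g},$$
*then $x_n\to P_{\mathbb F}u$ strongly. For every $\lambda$ at or above this bound, convergence fails for some problem with quadratic $f$ and $g$.*

*Proof.* The minimizers of $f$ over $C$ form the set $VI(C,\nabla f)$, and likewise for $g$. Apply the Baillon–Haddad theorem and Theorem 3.1. In Examples 5.1 and 5.2 the mappings $A,B$ are bounded, linear, self-adjoint and positive semidefinite, so they are gradients of convex quadratics. ∎

For the constants of [1, Example 5.3], namely $L_f=6$, $L_g=4/3$, $a=1/2$ and $\beta=2/9$, the bound on $\lambda$ rises from $1/3$ to $108/77$.

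## 5. Examples and Numerical Comparison

In every example $N=1$ and $0\in\mathbb F$, and all hypotheses of Theorem 1.1 hold except its bound on $\lambda$. We take $r_n\equiv1$ except in Example 5.4. It suffices to specify an $\eta$-inverse strongly monotone $D$, because $A=(\eta/\eta_A)D$ and $B=(\eta/\eta_B)D$ then have the required constants and combine to $D$. For $F(x,y)=\phi(y)-\phi(x)$ with $\phi$ convex and lower semicontinuous, $J_1x$ is the minimizer of $\phi+\frac12\|\cdot-x\|^2$ over $C$.

**Example 5.1** (oscillation for $\lambda\ge\eta(1+1/\beta)$). Let $C=H=\mathbb R$, $\lambda Dx=(1+1/\beta)x$ and $F(x,y)=|y|-|x|$. Take $u=0$, $x_1=1$, $\beta_n=\beta$, $\alpha_n=\gamma/(n+1)$ and $\gamma_n=\gamma-\alpha_n$. Since $J_1(\pm1)=0$, we get $x_n=(-1)^{n-1}$.

**Example 5.2** (unbounded iterates for $\lambda\ge4\eta/\gamma$). Put $L=4/\gamma$ and $\theta=(1+\beta)/2$. Let $H$ be the $\ell^2$-sum of planes with coordinates $(s_k,t_k)$, $k\ge k_0$, where $k_0$ is sufficiently large in terms of $\beta$. Define
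$$C=\{x:0\le t_k\le s_k/k\ \ \forall k\},\qquad\phi(x)=\frac12\sum_kk^2t_k^2,\qquad F(x,y)=\phi(y)-\phi(x).$$
On $C$ the function $\phi$ is finite, convex, lower semicontinuous and continuous on segments, so (A1)–(A4) hold. On $C$, the resolvent $J_1$ divides $t_k$ by $1+k^2$ and leaves $s_k$ unchanged.

Let $\lambda D$ act on the $k$th plane as $L$ times the orthogonal projection onto the line spanned by $(\theta/k,-1)$. Take $u=0$, let $x_1$ have components $(1/k,0)$, and set
$$\alpha_n=\frac1{n+1},\quad\sigma_n=\beta\Big(1-\frac1{2n^{1/4}}\Big),\quad\beta_n=(1-\alpha_n)\sigma_n,\quad\gamma_n=(1-\alpha_n)(1-\sigma_n).$$
The iteration acts on each plane separately and is positively homogeneous. All implied constants below depend only on $\beta$.

For $0\le\tau\le\beta$, the mapping $I-\lambda D$ sends the point $(1,\tau/k)$ of the $k$th plane to
$$\Big(1-\frac{L\theta(\theta-\tau)}{k^2}+O(k^{-4}),\ \frac{\tau+L(\theta-\tau)}k+O(k^{-3})\Big).$$
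Since $L(\theta-\tau)\ge2$, this point lies in the positive quadrant above the edge spanned by $(1,1/k)$. Using $L(1-\theta)=2$, we find that its projection onto $C$ is
$$\Big(1+\frac{\beta-\tau}{k^2}+O(k^{-4})\Big)(1,1/k).$$
Write the $k$th component of $x_n$ as $z_n(1,\tau_n/k)$. As long as $z_n>0$ and $0\le\tau_n\le\beta$, we obtain
$$z_{n+1}=(1-\alpha_n)\Big(1+\frac{\sigma_n(\beta-\tau_n)}{k^2}+O(k^{-4})\Big)z_n,\qquad\tau_{n+1}=\sigma_n+O(k^{-2}).$$
For $n\le k^4$ we have $\beta/2\le\sigma_n\le\beta-\beta/(2k)$. By induction, for these $n$,
$$0\le\tau_n\le\beta-\frac\beta{4k},\qquad z_{n+1}\ge(1-\alpha_n)\Big(1+\frac{\beta^2}{9k^3}\Big)z_n.$$
Consequently
$$\|x_{k^4+1}\|\ge\frac1{k(k^4+1)}\Big(1+\frac{\beta^2}{9k^3}\Big)^{k^4}\longrightarrow\infty\qquad(k\to\infty).$$

**Example 5.3** (a limit that is not a solution). Let $\kappa\in[0,1)$, $\eta=(1-\kappa)/2$ and $\lambda>2/((1+\kappa)\gamma)$. Since $\lambda(1-\eta)>1/\gamma$, there is $\omega\in(1,\lambda)$ with $\omega-\eta\omega^2/\lambda>1/\gamma$. In $\mathbb R^2$ put
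$$C=\{(s,t):t\le s/k\},\qquad x^*=(k,\beta),\qquad w=\gamma\Big(\frac{\omega-1}k,-\omega\Big),\qquad x^\circ=x^*-\frac w\lambda.$$
For large $k$ we have $x^\circ\in C\setminus\{0\}$ and $\langle w,x^*\rangle=\gamma(\gamma\omega-1)\ge\frac\eta\lambda\|w\|^2$.

We construct a $\kappa$-strict pseudo-contraction $T:C\to C$ with $T0=0$ and $Tx^*=x^\circ$. The identity
$$\|(1+\kappa)x-\kappa y\|^2-\|y\|^2=2(1+\kappa)\big(\langle x-y,x\rangle-\eta\|x-y\|^2\big) \tag{5.1}$$
shows that $\varrho:=\|(1+\kappa)x^*-\kappa x^\circ\|\ge\|x^\circ\|$. Hence $\Psi x=\|x\|x^\circ/\varrho$ is a nonexpansive mapping into $C$. Define $Tx$ as the unique fixed point of the contraction $y\mapsto\Psi((1+\kappa)x-\kappa y)$. Then $T$ has the two required values. Applying (5.1) to differences shows that $I-T$ is $\eta$-inverse strongly monotone.

Take $S=T$, so that $D=I-T$, and let $F(x,y)=\phi(y)-\phi(x)$ with $\phi(s,t)=|t|$. Since $x^*-w=(k,1)+\gamma(\omega-1)(-1/k,1)$, we have
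$$P_C(I-\lambda D)x^*=(k,1),\qquad J_1x^*=(k,0).$$
With $u=x_1=x^*$, $\alpha_n=1/(n+1)$, $\beta_n=(1-\alpha_n)\beta$ and $\gamma_n=(1-\alpha_n)\gamma$, the sequence is constantly $x^*$. But $x^*\notin EP(F)$.

**Example 5.4** (condition (v) cannot be dropped for $1/5<\beta\le\sqrt5-2$). Fix any $0<r_+<r_-$, and let $r_n=r_+$ for odd $n$ and $r_n=r_-$ for even $n$. We construct a divergent sequence in $\mathbb R^3$ with $\lambda/\eta<L:=\Lambda(\beta)=4/\gamma$.

Given vectors $y_\pm,j_\pm,w_\pm$, put
$$x_\pm=\beta y_\mp+\gamma j_\mp,\qquad p_\pm=x_\pm-w_\pm-y_\pm,\qquad e_\pm=x_\pm-j_\pm.$$
We seek vectors for which
$$\begin{gathered}\langle w_+-w_-,x_+-x_-\rangle>\frac1L\|w_+-w_-\|^2,\qquad\Big\langle\frac{e_+}{r_+}-\frac{e_-}{r_-},\,j_+-j_-\Big\rangle>0,\\\langle p_\pm,y_\pm-z\rangle>0\quad\text{for }z\in\{y_\mp,j_+,j_-\},\end{gathered} \tag{5.2}$$
and for which the following six numbers are positive:
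$$\langle w_\pm,x_\pm\rangle-\frac1L\|w_\pm\|^2,\qquad\langle p_\pm,y_\pm\rangle,\qquad\frac\gamma\beta\langle e_\pm,j_\pm\rangle. \tag{5.3}$$

Start in the plane with
$$y_\pm=(\mp3,0),\qquad j_\pm=\Big(\pm\frac{3\beta-1}\gamma,\,-Z\pm\epsilon\Big),\qquad w_\pm=(\pm(L-\epsilon),-2Z).$$
Then $x_\pm=(\pm1,-\gamma Z\mp\gamma\epsilon)$, and
$$p_\pm=\big(\mp(L-4-\epsilon),\,(1+\beta)Z\mp\gamma\epsilon\big),\qquad e_\pm=\Big(\pm\frac{2-4\beta}\gamma,\,\beta Z\mp(1+\gamma)\epsilon\Big).$$
The sum of the six numbers (5.3) does not depend on $Z$ and equals $\frac{4(5\beta-1)}{\beta\gamma}+O(\epsilon)$. Fix $\epsilon\in(0,L-4)$ so that this sum is positive.

The first inequality in (5.2) holds because $0<L-\epsilon<L$. The left side of the second is $2\epsilon\beta Z(1/r_+-1/r_-)+O(1)$. The left side of the third is $6(L-4-\epsilon)$ or $(1+\beta)Z^2+O(Z)$. Fix $Z$ so large that (5.2) holds.

Next we make each number in (5.3) positive. Choose reals $\hat w_\pm,\hat p_\pm,\frac\gamma\beta\hat e_\pm$ with sum zero that make all six numbers positive when added to them. Put
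$$\hat x_+=0,\qquad\hat x_-=-\beta(\hat w_++\hat p_+)-\gamma\hat e_+,\qquad\hat y_\pm=\hat x_\pm-\hat w_\pm-\hat p_\pm,\qquad\hat j_\pm=\hat x_\pm-\hat e_\pm.$$
Then $\hat x_\pm=\beta\hat y_\mp+\gamma\hat j_\mp$. Append the third coordinates $k+\hat y_\pm/k$, $k+\hat j_\pm/k$ and $\hat w_\pm/k$ to $y_\pm$, $j_\pm$ and $w_\pm$. As $k\to\infty$, the quantities in (5.2) change by $o(1)$, and those in (5.3) change by the chosen reals plus $o(1)$. Thus all the requirements hold for large $k$.

Because the inequalities are strict, the assignment $0\mapsto0$, $x_\pm\mapsto w_\pm$ is $1/L'$-inverse strongly monotone for some $L'<L$. Put $\lambda=L'\eta$, and extend this assignment to a mapping $\lambda D$ by Kirszbraun's theorem. Likewise, extend $0\mapsto0$, $j_\pm\mapsto e_\pm/r_\pm$ to an inverse strongly monotone mapping $\Phi$. Let
$$C=\operatorname{conv}\{0,y_+,y_-,j_+,j_-\},\qquad F(x,y)=\langle\Phi x,y-x\rangle.$$
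Then $J_{r_\pm}x_\pm=j_\pm$. By the strict inequalities for $p_\pm$, there is $\delta\in(0,1)$ such that $P_C(I-\lambda D)x=y_\pm$ whenever $\|x-x_\pm\|\le\delta$.

Take $u=x_1=x_+$, $\alpha_n=\beta\delta/(n\operatorname{diam}C)$, $\beta_n=(1-\alpha_n)\beta$ and $\gamma_n=(1-\alpha_n)\gamma$. If $r_n=r_\pm$ and $\|x_n-x_\pm\|\le\delta$, then
$$\|x_{n+1}-x_\mp\|\le\alpha_n\operatorname{diam}C+\gamma\delta\le\delta.$$
Since $\|x_+-x_-\|\ge2$, the sequence does not converge.

Table 1 compares the bounds when $\eta_A=\eta_B=\eta$.

TABLE 1. Upper bounds on $\lambda/\eta$, rounded to three decimals

| $\beta$ | Theorem 1.1 | Range (1.2) | Exact range (1.3), under (v) |
|---|---|---|---|
| $0.05$ | 2 | 3.810 | 4.211 |
| $\sqrt5-2$ | 2 | 3.236 | 5.236 |
| $0.5$ | 2 | 2.667 | 3 |
| $0.9$ | 2 | 2.105 | 2.111 |

**Conclusion**

1. Under (i)–(iii) and (v), the exact step size range of (1.1) is $\lambda<\eta\Lambda(\beta)$, and $\max_\beta\Lambda(\beta)=3+\sqrt5$.
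2. Without (v), the range is the same for $\beta\le1/15$ and strictly smaller for $1/5<\beta\le\sqrt5-2$. Its exact form for $\beta>1/15$ is not determined here.
3. For two $\kappa$-strictly pseudo-contractive self-mappings, under (i)–(iii) and (v), the threshold is $\eta\Lambda_\kappa(\beta)$. The endpoint is left open when $\Lambda_\kappa(\beta)<1+1/\beta$.
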